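\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\title{The Price of Long Conversations:\\ Minimax Set-Size Regret in Multi-Round Human--AI Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noorani, Kiyani, Hassani and Pappas control counterfactual harm and complementarity in multi-round dialogue by tuning two thresholds online. Their guarantee does not bound the size of the prediction sets. We determine, up to a logarithmic factor, the best rate for set size that can be added to it. We use the rules and probability scores of their experiments, with i.i.d.\ days, a fixed number $K\ge5$ of labels, and human sets of size $1\le h\le K/2$. Regret is measured in final-set size, against the best valid mixture of threshold pairs on a polynomially fine grid. Let $M=(h+1)(K-h)$. The minimax regret over $T$ days is $\widetilde\Theta(\min\{T,\sqrt{TM^{N-1}}\})$ for conversations of at most $N\ge2$ rounds, and $\widetilde\Theta(T^{\max\{1/2,\,\log M/\log(M/\gamma)\}})$ for lengths with a geometric tail of ratio $\gamma$. It is $\Theta(T/\log T)$ when only the mean length is bounded, by any constant above one. The lower bounds hold even if the AI has the exact posterior, is told the length in advance, and may show arbitrary sets. One algorithm, which knows $T$ but not the tail, attains all these rates. It also meets both error constraints after every day, without slack, on arbitrary sequences.
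\end{abstract}

\section{Introduction}

A prediction set helps a decision maker only if it is both reliable and short. For a single exchange between a human and an AI, these two goals fit together well. The smallest sets that limit \emph{counterfactual harm} (dropping a correct human proposal) and ensure \emph{complementarity} (recovering a label the human missed) are obtained by cutting the posterior at two thresholds \cite{single}. Each threshold is a quantile, and quantiles are easy to estimate.

Noorani et al.\ \cite{source} carry the two thresholds over to conversations. Their human may react to each set in any way, and decides when to stop. A simple update keeps both error rates within $O(1/T)$ above their targets. Showing every label in every round would also satisfy this guarantee, so the natural next step is to ask for sets nearly as small as those of the best valid thresholds. With only two numbers to learn, one might expect an excess size of order $\sqrt T$ over $T$ days.

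We show that this expectation fails. The human's reaction to one set determines the next probabilities, and hence where the thresholds cut next. Each round can therefore separate threshold pairs that all earlier rounds treated alike. The difficulty of the problem is set by how often conversations run long. We make this precise in three steps.

\emph{(i) A lower bound.} In Section~\ref{sec:lower} we consider the rules used in the experiments of \cite{source}, with $K\ge5$ labels, human sets of size $1\le h\le K/2$, and sufficiently fine thresholds. Let $M=(h+1)(K-h)$, and let $g_d$ be the probability that a conversation reaches round $d\ge2$. In the worst case, every algorithm that meets the complementarity target has excess final-set size of order at least
\[
\min\Bigl\{Tg_d,\ \sqrt{Tg_dM^{d-1}}\Bigr\},
\]
up to an additive constant. In the hard instances the days are i.i.d., the AI's probabilities are the exact posterior, and a single threshold pair is essentially optimal among all policies.

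\emph{(ii) A matching algorithm.} In Section~\ref{sec:upper} we attain the largest of these bounds on i.i.d.\ days, up to an additive $\sqrt T$, a logarithmic factor, and constants depending on $K$ and the error targets. The key is a count of the dialogues that threshold pairs can produce, which has the same base $M$. The algorithm meets both error targets after every day on every sequence. This is the requirement formulated in \cite[Section~4.2]{source}, which the algorithm there meets up to slack.

\emph{(iii) Rates.} For geometric tails of ratio $\gamma$, the rate $\sqrt T$ is attainable, up to logarithms, exactly when $\gamma M\le1$. The medical experiment of \cite{source} has $K=49$ and $h=2$, so $M=141$. At these dimensions, geometric lengths with a mean of two rounds already force worst-case regret of order $T^{0.877}$. A bound on the mean alone gives only $T/\log T$.

\section{Related Works}

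\textbf{Prediction Sets for Collaboration.} Our protocol, rules and threshold family come from \cite{source}, which extends \cite{single}. Straitouri and Gomez Rodriguez \cite{straitouri} learn one threshold for a human who responds to a single set, using nestedness and a monotonicity assumption on the human. We make no behavioral assumption, and our difficulty comes from repeated responses within one problem.

\textbf{Efficiency in Online Conformal Prediction.} The update in \cite{source} descends from \cite{gibbs}. Srinivas \cite{srinivas} studies interval length for exchangeable and arbitrary sequences, and Liu \cite{liu} determines the size cost of a hard error quota for i.i.d.\ data. Both concern one set per problem. The closest algorithmic work is that of Gollapudi et al.\ \cite{gollapudi}, who combine pathwise validity with i.i.d.\ efficiency under one constraint. They apply the conformal update to a dual variable and play the full set when that variable is large, and we borrow this device. Their regret grows as the square root of the number of candidate rules, and they treat thresholds through a Lipschitz assumption. Neither route gives sublinear regret in our setting.

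\textbf{Policy Search and Planning.} Exponential dependence on a fixed horizon, and ``combination lock'' instances, are familiar in policy search \cite{kearns,jia,li}. Random episode lengths have been studied for tabular problems, where geometric lengths still allow $\sqrt T$ regret \cite{mandal}. The closest analogue of our phase transition is due to Bubeck and Munos \cite{bubeck}. In open-loop planning with $M$ actions and discount $\gamma$, they find a transition in simple regret at $\gamma\sqrt M=1$. Our $\gamma$ is a survival probability, which changes both the transition and the exponent. What we add is the exact growth rate of the largest lock that fits inside two thresholds on a posterior, and the resulting constrained minimax rate for every tail.

\textbf{Tools.} The lower bound uses the nested-interval construction for thresholds \cite{littlestone}, the splitting of posteriors \cite{aumann}, and the bandit change of measure \cite{auer}. The upper bound uses the cell-wise loss estimator of \cite{alon,balcan} and a learning rate in the style of AdaHedge \cite{rooij}.

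\section{Background: Two-Threshold Calibration}\label{sec:background}

We recall the setting of \cite{source}, with the rules and score of its Section~6. The label space $\Y$ has $K$ elements. Each day has a true label $y$, revealed when the day ends. In round $r$ the human proposes a set $H_r$ of size $h$ and sends a message. A black-box model then outputs a probability vector $p_r$ on $\Y$, and the AI shows a set $C_r$. The human stops after some round $N$. The two errors of the day are
\[
E^{\CH}=\one\{y\in H_r\setminus C_r\text{ for some }r\le N\},\qquad
E^{\Comp}=\one\{y\notin H_N\cup C_N\}.
\]
Given targets $\varepsilon,\delta\in(0,1)$, the requirement after $t$ days is
\begin{equation}\label{eq:valid}
\sum_{s\le t}E^{\CH}_s\le\varepsilon t
\qquad\text{and}\qquad
\sum_{s\le t}E^{\Comp}_s\le\delta t .
\end{equation}

A \emph{threshold pair} $\theta=(u,v)\in[0,1]^2$ shows, in every round,
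\[
C_r=\{x\in H_r:p_r(x)\ge u\}\cup\{x\notin H_r:p_r(x)\ge v\}.
\]
The algorithm of \cite{source} applies this formula with $(u,v)=(1-\tau_t,1-\lambda_t)$ on day $t$. It starts from $\tau_1=\lambda_1=0$ and, for a step size $\eta>0$, sets
\[
\tau_{t+1}=\bigl(\tau_t+\eta(E^{\CH}_t-\varepsilon)\bigr)_+,\qquad
\lambda_{t+1}=\bigl(\lambda_t+\eta(E^{\Comp}_t-\delta)\bigr)_+ .
\]

\begin{theorem}[{\cite[Theorem~5.2]{source}}]\label{thm:source}
On every sequence and for every $t$, this algorithm satisfies \eqref{eq:valid} with $(1+\eta)/\eta$ added to each right-hand side.
\end{theorem}

\section{Problem Formulation: Set-Size Regret}

Throughout, $K\ge5$ and $1\le h\le K/2$. We write
\[
n=K-h-1\ge2,\qquad M=(h+1)(K-h)\ge\max\{8,K\}.
\]

\subsection{Environments}

A day is described by a hidden variable $\omega$, which contains the problem and all randomness of the human and the model. It determines $y$. Together with $C_1,\dots,C_{r-1}$, it determines whether round $r$ takes place and, if so, the set $H_r$, the messages and $p_r$. An \emph{environment} is a law for $\omega$, and days are drawn from it independently.

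A \emph{policy} chooses each $C_r\subseteq\Y$ from the day's transcript and private randomness. An \emph{algorithm} may also use all earlier days and the horizon $T$. Neither is restricted to threshold sets. An environment is \emph{exact} if, under every policy, $p_r$ is the conditional law of $y$ given the transcript available when $C_r$ is chosen.

A \emph{tail profile} is a nonincreasing sequence $g$ with $g_1=1$ and $g_d\to0$. The class $\mathfrak E(g)$ consists of the environments in which $\PP(N\ge d)\le g_d$ for every $d$ and every policy.

\subsection{Benchmark}

The cost of a day is the size $S=|C_N|$ of the set the human leaves with. Let $\Theta_L=\{0,1/L,\dots,1\}^2$ for an integer $L\ge1$. Let $\OPT$ be the least value of $\E S$ over mixtures of pairs in $\Theta_L$ that satisfy $\E E^{\CH}\le\varepsilon$ and $\E E^{\Comp}\le\delta$. Each pair is evaluated on the dialogues that it induces itself. The pair $(0,0)$ is always feasible. Define
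\[
\Reg_T=\E\sum_{t=1}^TS_t-T\cdot\OPT,
\qquad
V_T=\Bigl(\E\sum_{t=1}^TE^{\Comp}_t-\delta T\Bigr)_+ .
\]
Two rounds already leave much room to improve on Theorem~\ref{thm:source}. All proofs are in Appendix~\ref{app}.

\begin{proposition}\label{prop:source}
There is an exact environment with $N=2$ and $\OPT\le h$ in which the algorithm of Section~\ref{sec:background} satisfies, for every $\eta>0$ and $T\ge1$,
\[
\frac1T\,\E\sum_{t=1}^TS_t\ \ge\ (K-h)\Bigl(1-\delta-\frac{1+\eta}{\eta T}\Bigr).
\]
\end{proposition}

For fixed $\eta$, its regret is therefore linear whenever $(K-h)(1-\delta)>h$. We now ask how much of this loss any algorithm can avoid.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Fix a tail profile $g$ and integers $d\ge2$ and $T\ge1$ with $g_d>0$. Put $\xi=\min\{\varepsilon,\delta\}/(2dK^2T)$, and let $L\ge K^d/\xi^2$. For every algorithm the following hold.
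\begin{enumerate}
\item[(a)] There is an environment in $\mathfrak E(g)$ in which
\[
\Reg_T+nV_T\ \ge\ \frac{(n-1)(1-\delta)}{16}\,\min\Bigl\{Tg_d,\sqrt{Tg_dM^{d-1}}\Bigr\}-1 .
\]
\item[(b)] If $g_d=1$ and $T\le M^{d-1}/(n-1)$, there is an environment in $\mathfrak E(g)$ in which
\[
\OPT\le1-\delta+\frac1T,
\qquad
\frac1T\,\E\sum_{t=1}^TS_t\ge(n-1)(1-\delta)-\frac{nV_T+1}{T}.
\]
\end{enumerate}
Both environments are exact. In both, $N$ is announced in the first message and $\PP(N\ge r)=g_r$ for all $r$. In both, some feasible pair in $\Theta_L$ has expected size at most $1/T$ above that of any policy with $\E E^{\Comp}\le\delta$.
\end{theorem}

The construction keeps track of a rectangle of threshold pairs consistent with the sets shown so far. In each round it places $h$ probabilities inside the first side and $n$ inside the second, and one remaining label makes the sum equal to one. The next set then identifies one of $M$ subrectangles. After $d-1$ rounds, threshold pairs have produced $M^{d-1}$ different sequences of sets. One unknown sequence makes the human more likely to supply decisive information. The probabilities are chosen so that spending the error budget differently cannot make up for missing that sequence.

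\begin{remark}
The medical experiment in \cite{source} uses the $49$ diagnoses of DDXPlus \cite{ddx}, human sets of size two, and up to six rounds. Here $n-1=45$ and $M^5/45>10^9$. Thus for $T=10^9$ and sufficiently fine thresholds, any algorithm with $V_T$ negligible against $T$ has an environment in which its sets average about $45$ times the optimal size. This is a worst-case statement at those dimensions, and says nothing about that dataset.
\end{remark}

\section{Algorithm and Guarantees}\label{sec:upper}

Fix $\omega$. A \emph{cell of depth $d$} is a nonempty set consisting of all $\theta\in[0,1]^2$ under which the dialogue reaches round $d$ and the first $d$ sets equal a given sequence. It is a \emph{leaf} if the human then stops. All pairs in a leaf produce the same dialogue, size and errors. After playing a pair, the AI can compute its leaf from the observed $H_r$ and $p_r$.

Two thresholds can produce $(h+1)(K-h+1)$ sets in one round, which exceeds $M$. The next lemma shows that probabilities summing to one cannot sustain this rate of branching.

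\begin{lemma}[Counting dialogues]\label{lem:count}
In every environment of $\mathfrak E(g)$, the expected number of cells of depth $d$ is at most $4g_dM^d$.
\end{lemma}

We apply the update of Section~\ref{sec:background} to two prices for errors, and choose thresholds by exponential weights. Write $\beps=(\varepsilon,\delta)$ and $E_t=(E^{\CH}_t,E^{\Comp}_t)$, and set
\[
W=K\Bigl(1+\frac1\varepsilon+\frac1\delta\Bigr),\qquad
\alpha=\frac W{\sqrt T},\qquad
\mu_1=\Bigl(\frac K\varepsilon+\alpha,\ \frac K\delta+\alpha\Bigr),\qquad
\Gamma_0=1,\qquad X_0\equiv0 .
\]
On day $t$, put $\eta_t=\log|\Theta_L|/\Gamma_{t-1}$ and proceed as follows.
\begin{enumerate}
\item If $\mu^{\CH}_t\ge K/\varepsilon$ or $\mu^{\Comp}_t\ge K/\delta$, the day is \emph{guarded}. Show $\Y$ in every round, and keep $X_t=X_{t-1}$ and $\Gamma_t=\Gamma_{t-1}$.
\item Otherwise draw $\theta_t\in\Theta_L$ from $q_t\propto\exp(-\eta_tX_{t-1})$ and use it all day. Let $Q_t$ be its leaf, let $\ell_t=(S_t+\langle\mu_t,E_t\rangle)/W\in[0,1]$, and set
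\[
\hat\ell_t(\theta)=\frac{\ell_t\,\one\{\theta\in Q_t\}}{q_t(Q_t)},\qquad
X_t=X_{t-1}+\hat\ell_t,\qquad
\Gamma_t=\Gamma_{t-1}+\min\Bigl\{1,\frac{\eta_t}{2q_t(Q_t)}\Bigr\}.
\]
\item In both cases set $\mu_{t+1}=\bigl(\mu_t+\alpha(E_t-\beps)\bigr)_+$, coordinatewise.
\end{enumerate}

\begin{theorem}[Exact error control with small sets]\label{thm:upper}
On every sequence of days, even an adaptively chosen one, the algorithm satisfies \eqref{eq:valid} for all $t\le T$. For every tail profile $g$, every environment in $\mathfrak E(g)$ and every integer $D\ge1$,
\[
\Reg_T\ \le\ 2WTg_{D+1}+9W\sqrt{T\log|\Theta_L|\sum_{d=1}^Dg_dM^d}.
\]
\end{theorem}

In particular, its regret in the environment of Proposition~\ref{prop:source} is $O(\sqrt{T\log|\Theta_L|})$.

To compare the two theorems, fix $K,h,\varepsilon,\delta$ and take $L=T^4$. For a class of environments, let $R^*_T$ be the infimum of the worst-case regret over algorithms that satisfy \eqref{eq:valid}. The next result holds whether we demand \eqref{eq:valid} surely for all $t\le T$, or only in expectation at $t=T$.

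\begin{corollary}[Minimax rates]\label{cor:rates}
Let $\Phi_T(g)=\max_{d\ge2}\min\{Tg_d,\sqrt{Tg_dM^{d-1}}\}$. There are positive constants $c,C,T_0$, depending only on $K,\varepsilon,\delta$, such that for all $T\ge T_0$ and every class $\mathfrak E(g)$,
\[
c\,\Phi_T(g)-1\ \le\ R^*_T\ \le\ C\bigl(\Phi_T(g)+\sqrt T\bigr)\log T .
\]
Moreover, with $\widetilde\Theta$ hiding at most a factor $\log T$:
\begin{enumerate}
\item[(a)] for conversations of at most $N_{\max}\ge2$ rounds, $R^*_T=\widetilde\Theta\bigl(\min\{T,\sqrt{TM^{N_{\max}-1}}\}\bigr)$;
\item[(b)] for $g_d=\gamma^{d-1}$ with fixed $\gamma\in(0,1)$,
\[
R^*_T=\widetilde\Theta(T^\beta),\qquad \beta=\max\Bigl\{\frac12,\ \frac{\log M}{\log(M/\gamma)}\Bigr\};
\]
\item[(c)] for the class with $\E N\le\bar N$ under every policy, where $\bar N>1$ is fixed, $R^*_T=\Theta(T/\log T)$.
\end{enumerate}
\end{corollary}

\section{Discussion and Future Work}

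Error control in multi-round collaboration holds whatever the length of the conversation. Efficiency depends on that length: each extra round multiplies the number of distinguishable threshold pairs by a factor of $M$ in the worst case. A size guarantee can be added to \cite{source}, but a polynomial rate uniform over humans requires more than a bound on the mean length.

Our results concern the final set and the two rules of Section~\ref{sec:background}. We do not prove a lower bound for the total size of all displayed sets, and we leave a logarithmic factor and the dependence of the constants on $K,\varepsilon,\delta$ open. The hard instances use probabilities that cluster very tightly around the thresholds. They need $O(\log T)$ bits of threshold precision in Corollary~\ref{cor:rates}, and more than double precision in our numerical example. They are admissible under the black-box assumptions of \cite{source}, but a dispersion condition as in \cite{balcan} would exclude them. Which such conditions hold for language models in real dialogues is a natural empirical question.

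\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:source}}

Fix $H_1$, let $y$ be uniform outside $H_1$, and let $p_r$ be the posterior. If $C_1\supseteq H_1$, the human names $y$ in round two and proposes a set $H_2\ni y$. Otherwise the human repeats $H_1$ and says nothing. The pair $(0,1)$ shows $H_1$ and then $H_2$, and makes no error. Hence $\OPT\le h$.

If $\tau_t=0$, the algorithm omits the labels of $H_1$, since they have probability zero. The human then repeats $H_1$, no counterfactual harm occurs, and $\tau_{t+1}=0$. By induction this happens every day. So $y$ is uniform on $K-h$ labels and independent of the final set, which gives $\E S_t=(K-h)(1-\E E^{\Comp}_t)$. Sum over $t$ and apply Theorem~\ref{thm:source}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Partition $\Y$ into $H=\{x_1,\dots,x_h\}$, $B=\{x'_1,\dots,x'_n\}$ and one further label $z$. The human proposes $H$ in every round. Put
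\[
w=\xi^2/K,\qquad v^\circ=\frac{1-(h+1)\xi}{n}.
\]
Since $\xi\le1/(4K^2)$, we have $10\xi\le1/(2K)\le v^\circ\le1/2$. The label $y$ has prior $p^\circ$, equal to $v^\circ$ on $B$ and to $\xi$ on $H\cup\{z\}$.

\paragraph{Step 1: Moving the posterior.}
Let $\mathcal P$ be the set of vectors $p$ with sum one and $|p(x)-p^\circ(x)|\le w$ for all $x\ne z$. We specify such a vector by its entries off $z$. For $p\in\mathcal P$ and every $x$, including $z$, we have $|p(x)-p^\circ(x)|\le\xi^2\le\xi p^\circ(x)$. Hence any $p,p'\in\mathcal P$ are positive and satisfy
\[
p(x)\ge\frac{1-\xi}{1+\xi}\,p'(x)\ge(1-2\xi)\,p'(x),
\qquad
p(z)\le2\xi<v^\circ-w .
\]
Suppose the current posterior is $p\in\mathcal P$. A \emph{move to $p'\in\mathcal P$} is the following message. With probability $(1-2\xi)p'(y)/p(y)$ the human says ``continue''. Otherwise the human names $y$, which we call a \emph{leak}. By Bayes' rule, a leak has conditional probability $2\xi$, and the posterior after ``continue'' is exactly $p'$. Once $y$ has been named, the posterior is a point mass and no more moves are made that day.

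\paragraph{Step 2: Nested rectangles.}
Let $Q_1=(\xi-w,\xi+w]\times(v^\circ-w,v^\circ+w]\subset(0,1)^2$. For a rectangle $Q=(u_0,u_1]\times(v_0,v_1]\subseteq Q_1$, define $p^Q\in\mathcal P$ by
\[
p^Q(x_i)=u_0+\frac{i(u_1-u_0)}{h+1},\qquad
p^Q(x'_k)=v_0+\frac{k(v_1-v_0)}{n+1}.
\]
These values cut $Q$ into $(h+1)(n+1)=M$ congruent half-open rectangles $Q^{ik}$, indexed in increasing order by $0\le i\le h$ and $0\le k\le n$. Given $p^Q$, every pair in $Q^{ik}$ shows
\[
F_{ik}=\{x_{i'}:i'>i\}\cup\{x'_{k'}:k'>k\}.
\]
Let $\mathcal F$ be the family of these $M$ distinct sets.

Define also $p^\pm\in\mathcal P$ to equal $\xi-w$ on $H$ and $v^\circ\pm w$ on $B$. Every pair in $Q_1$ shows $B$ given $p^+$, shows $\emptyset$ given $p^-$, and shows $\{y\}$ once $y$ has been named.

\paragraph{Step 3: The environments.}
Fix $\rho,\Delta\ge0$ with $\rho+\Delta\le1$. For each of the $A=M^{d-1}$ sequences $a\in\mathcal F^{d-1}$, define an environment $\mathcal E_a$ as follows.
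\begin{itemize}
\item The length $N$ is drawn independently of $y$, with $\PP(N\ge r)=g_r$, and is announced. The day is \emph{long} if $N\ge d$.
\item On a long day, each round $r\le d-1$ begins with a move to $p^{Q_r}$. If $C_r=F_{ik}$, then $Q_{r+1}=Q_r^{ik}$. If $C_r\notin\mathcal F$, then $Q_{r+1}=Q_r$.
\item Let $O^a$ be the event that the day is long and $(C_1,\dots,C_{d-1})=a$. Put $\rho'=\rho+\Delta\one\{O^a\}$.
\item At the start of round $d$ of a long day, or of round $1$ of any other day, the human draws a \emph{type} with fresh randomness and announces it. The types \emph{clear}, \emph{keep} and \emph{drop} have probabilities
\[
(1-\delta)\rho',\qquad(1-\delta)(1-\rho')+\xi,\qquad\delta-\xi .
\]
Unless $y$ has already been named, the human then names $y$, moves to $p^+$, or moves to $p^-$, respectively. Later rounds bring no information.
\end{itemize}
Let $\mathcal E_0$ be the same environment with $\rho'=\rho$ always.

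The model reports the posterior described in Step 1. Given the preceding transcript, neither the type nor the AI's sets carry information about $y$, so these environments are exact. The reported vector is a function of the transcript that does not depend on $a$. A day has at most $d$ moves, so $\PP(\text{leak})\le2d\xi$.

For the next two steps, write
\[
\sigma(s)=(1-\delta)\bigl[n-(n-1)(\rho+\Delta s)\bigr].
\]

\paragraph{Step 4: A good threshold pair.}
Showing the sequence $a$ leads to a rectangle $Q_d$ whose sides have length at least $2w/K^{d-1}\ge2/L$. It therefore contains a grid point $\theta_a$. On a long day without a leak, $\theta_a$ shows $a$. Thus $\PP(O^a)\ge g_d-2d\xi$ under $\theta_a$.

Counterfactual harm requires $y\in H$, which has probability $h\xi\le\varepsilon$. By Step 2, a complementarity error of $\theta_a$ requires the type drop or $y=z$, which has probability at most $(\delta-\xi)+\xi$. So $\theta_a$ is feasible in $\mathcal E_a$. Its expected size is at most
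\[
n\PP(\text{keep})+\PP(\text{clear})+\PP(\text{leak})\le\sigma(\PP(O^a))+n\xi+2d\xi .
\]
The function $\sigma$ is nonincreasing and $(n-1)$-Lipschitz. Therefore
\begin{equation}\label{eq:opt}
\OPT\le\E_{\theta_a}S\le\sigma(g_d)+n\xi+2dn\xi\le\sigma(g_d)+3dK\xi .
\end{equation}

\paragraph{Step 5: A bound for every policy.}
Condition on everything the policy knows when it has chosen $C_N$. By exactness, the conditional expectation of $S+nE^{\Comp}$ is
\[
|C_N|+n\sum_{x\notin H\cup C_N}p_N(x)\ \ge\ \sum_{x\notin H}\min\{1,np_N(x)\}.
\]
If $y$ has been named, the right side equals $\one\{y\notin H\}$. Otherwise $p_N\in\mathcal P$, and each of the $n$ labels in $B$ contributes at least $n(v^\circ-w)\ge1-K\xi$. Since $\PP(y\in H)=h\xi$ and $nK+h\le K^2$,
\[
\E[S+nE^{\Comp}]\ge n-(n-1)\PP(y\text{ is named})-K^2\xi .
\]
The label is named with probability at most $(1-\delta)(\rho+\Delta\PP(O^a))+2d\xi$. Hence, in $\mathcal E_a$,
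\begin{equation}\label{eq:policy}
\E S+n(\E E^{\Comp}-\delta)\ge\sigma(\PP(O^a))-(K^2+2dK)\xi .
\end{equation}
The error terms in \eqref{eq:opt} and \eqref{eq:policy} sum to $(K^2+5dK)\xi\le2dK^2\xi\le1/T$. As $\PP(O^a)\le g_d$ for every policy, this proves the claimed near-optimality of $\theta_a$.

Given the earlier days, an algorithm acts as a policy. Let $J_a$ be the number of days on which $O^a$ occurs, and write $\E_a$ for expectation in $\mathcal E_a$. Summing \eqref{eq:policy} over days and subtracting $T$ times \eqref{eq:opt} gives
\begin{equation}\label{eq:reduction}
\Reg_T+nV_T\ge(n-1)(1-\delta)\Delta\,(Tg_d-\E_aJ_a)-1 .
\end{equation}

\paragraph{Step 6: Proof of (a).}
Put $m=Tg_d$, $\rho=1/2$ and $\Delta=\frac18\min\{1,\sqrt{A/m}\}$. Condition on all $T$ lengths, which have the same law in every environment. Let $T'$ be the number of long days, so that $\sum_aJ_a\le T'$.

The environments $\mathcal E_0$ and $\mathcal E_a$ differ only in the law of the type on the event $O^a$. The relative entropy between the two type laws is at most their $\chi^2$ divergence, which is at most
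\[
\frac{\Delta^2}{1/2+\Delta}+\frac{\Delta^2}{1/2-\Delta}\le6\Delta^2 .
\]
By the chain rule, the conditional laws of the whole run satisfy $\mathrm{KL}(\PP_0\|\PP_a)\le6\Delta^2\E_0J_a$. Pinsker's inequality gives $\E_aJ_a\le\E_0J_a+T'\Delta\sqrt{3\E_0J_a}$. Averaging over $a$ and using concavity,
\[
\frac1A\sum_a\E_aJ_a\le\frac{T'}A+\Delta\sqrt{\frac3A}\,(T')^{3/2}.
\]
Now remove the conditioning. The variable $T'$ is binomial with mean $m$, so $\E(T')^{3/2}\le\sqrt{\E T'\cdot\E(T')^2}\le m\sqrt{1+m}$. Since $A\ge8$ and $\Delta^2(1+m)/A\le(1+1/A)/64$,
\[
\frac1A\sum_a\E_aJ_a\le m\Bigl(\frac18+\frac18\sqrt{\frac{27}8}\Bigr)\le\frac m2 .
\]
Choose $a$ with $\E_aJ_a\le m/2$ and apply \eqref{eq:reduction}.

\paragraph{Step 7: Proof of (b).}
Take $\rho=0$ and $\Delta=1$. Since $g_d=1$, \eqref{eq:opt} gives $\OPT\le1-\delta+1/T$. Runs in $\mathcal E_0$ and $\mathcal E_a$ can be coupled to agree until $O^a$ first occurs. Hence $\PP_a(J_a\ge1)=\PP_0(J_a\ge1)$, and the sum of these probabilities over $a$ is at most $T$. Some $a$ therefore has
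\[
\E_aJ_a\le T\,\PP_a(J_a\ge1)\le T^2/A\le T/(n-1).
\]
Summing \eqref{eq:policy} over days gives $\E_a\sum_tS_t+nV_T\ge(1-\delta)(nT-T)-1$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Put $j=K-h$, so that $j\ge\max\{3,h\}$ and $M=(h+1)j$. Fix $\omega$. The cells form a tree whose root, at depth zero, is $[0,1]^2$.

\paragraph{Step 1: Cells away from a line have at most $M$ children.}
Suppose a cell that is not a leaf is a product of intervals $I\times I'$. All its pairs lead to the same next set $H$ and vector $p$. For $x\in H$, the indicator $\one\{p(x)\ge u\}$ is constant over $u\in I$ unless $p(x)\in I$. The same holds for $x\notin H$ and $I'$. The children thus form a grid of products of intervals, and their number is at most
\[
\bigl(1+\#\{x\in H:p(x)\in I\}\bigr)\bigl(1+\#\{x\notin H:p(x)\in I'\}\bigr).
\]
By induction, every cell is a product of intervals.

Call a cell \emph{central} if it meets the line $hu+jv=1$. Suppose all $K$ labels are counted in the display. Then the averages of $p$ over $H$ and over its complement form a point of $I\times I'$, and this point lies on the line because $p$ sums to one. A non-central cell therefore has at most $\max\{h(j+1),(h+1)j\}=M$ children. All of them are non-central.

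\paragraph{Step 2: Few children of a central cell are central.}
A central cell has at most $(h+1)(j+1)=hj+K+1$ children. Along the line, the column index of the grid is nondecreasing and the row index is nonincreasing. So the line meets at most $h+j+1=K+1$ children.

Give central cells weight $4$ and all other cells weight $1$. The children of a central cell have total weight at most
\[
hj+4(K+1)=hj+4j+(4h+4)\le4hj+4j=4M,
\]
because $3hj\ge9h\ge4h+4$. With Step 1, the children of any cell have total weight at most $M$ times its own.

\paragraph{Step 3: Using the tail bound.}
Consider the policy that keeps track of its current cell, picks a child with probability proportional to weight, and shows that child's set. It needs only the observed $H_r$ and $p_r$. The weight ratios telescope, so it reaches each cell of depth $d$ with probability at least $1/(4M^d)$. Reaching different cells of depth $d$ gives disjoint events, each of which implies $N\ge d$. The number of these cells is thus at most $4M^d\,\PP(N\ge d\mid\omega)$ under this policy. Take expectations over $\omega$. \qed

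\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Error control.}
If $\mu^{\CH}_t\ge K/\varepsilon$, the day is guarded, no error occurs, and $\mu^{\CH}$ decreases. Otherwise it increases by at most $\alpha$. Hence $\mu^{\CH}_t\le K/\varepsilon+\alpha=\mu^{\CH}_1$ for all $t$. The update then gives
\[
\alpha\sum_{s\le t}(E^{\CH}_s-\varepsilon)\le\mu^{\CH}_{t+1}-\mu^{\CH}_1\le0 .
\]
The same argument applies to complementarity.

\paragraph{Step 2: A pathwise bound for the weights.}
Let $U$ be the set of unguarded days, and define
\[
\Psi_t(\eta)=-\frac1\eta\log\Bigl(\frac1{|\Theta_L|}\sum_\theta e^{-\eta X_t(\theta)}\Bigr),
\qquad
f_t=\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t).
\]
By the power mean inequality, $\Psi_t$ is nonincreasing in $\eta$. Since $\eta_{t+1}\le\eta_t$, we have $f_t\le\Psi_t(\eta_{t+1})-\Psi_{t-1}(\eta_t)$. Summing, for every $\theta$,
\[
\sum_{t=1}^Tf_t\le\Psi_T(\eta_{T+1})\le X_T(\theta)+\Gamma_T .
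\]
On guarded days $f_t=0$. For $t\in U$ we have $f_t=-\eta_t^{-1}\log\sum_\theta q_t(\theta)e^{-\eta_t\hat\ell_t(\theta)}\ge0$. Also $\sum_\theta q_t(\theta)\hat\ell_t(\theta)=\ell_t\le1$ and $\sum_\theta q_t(\theta)\hat\ell_t(\theta)^2\le1/q_t(Q_t)$. The inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\log s\le s-1$ give $f_t\ge\ell_t-\eta_t/(2q_t(Q_t))$. Together these show that $\ell_t-f_t\le\Gamma_t-\Gamma_{t-1}$. Hence, for every $\theta\in\Theta_L$,
\begin{equation}\label{eq:hedge}
\sum_{t\in U}\ell_t\le\sum_{t\in U}\hat\ell_t(\theta)+2\Gamma_T .
\end{equation}

\paragraph{Step 3: From the weights to set size.}
The earlier days determine $\mu_t$, $q_t$ and whether $t\in U$. Condition on them and on $\omega_t$, with $t\in U$. For a given $\theta$, the pair $\theta_t$ falls in the leaf $Q$ of $\theta$ with probability $q_t(Q)>0$, and it then has the same size $S(\theta)$ and errors $E(\theta)$. So $\hat\ell_t(\theta)$ has conditional mean $(S(\theta)+\langle\mu_t,E(\theta)\rangle)/W$.

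Average this over $\omega_t$ and over the mixture that attains $\OPT$. Since $\mu_t\ge0$, the result is at most $(\OPT+\langle\mu_t,\beps\rangle)/W$. Then \eqref{eq:hedge} yields
\[
\E\sum_{t\in U}\bigl(S_t+\langle\mu_t,E_t-\beps\rangle-\OPT\bigr)\le2W\,\E\Gamma_T .
\]
On a guarded day the summand is at most $K-K-\OPT\le0$. The bound therefore also holds for the sum over all days.

The update of the prices gives $\|\mu_{t+1}\|^2\le\|\mu_t\|^2+2\alpha\langle\mu_t,E_t-\beps\rangle+2\alpha^2$. Since $\|\mu_1\|\le W+2\alpha\le3W$,
\[
\sum_{t=1}^T\langle\mu_t,E_t-\beps\rangle\ge-\frac{9W^2}{2\alpha}-\alpha T=-\frac{11}2W\sqrt T .
\]
We conclude that
\begin{equation}\label{eq:reg}
\Reg_T\le2W\,\E\Gamma_T+\tfrac{11}2W\sqrt T .
\end{equation}

\paragraph{Step 4: Bounding $\Gamma_T$.}
Let $G=\sum_{d\le D}g_dM^d$ and $R=\sqrt{TG\log|\Theta_L|}$. Since $G\ge8$ and $|\Theta_L|\ge4$, we have $R\ge\sqrt{8T}$. Fix $s\ge1$. The increments of $\Gamma$ are at most one, and $\eta_t\le\log|\Theta_L|/s$ once $\Gamma_{t-1}>s$. Therefore
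\[
\Gamma_T\le s+1+\sum_{t\in U}\Bigl(\one\{N_t>D\}+\frac{\log|\Theta_L|}{2s}\cdot\frac{\one\{N_t\le D\}}{q_t(Q_t)}\Bigr).
\]
Given the earlier days, $N_t>D$ has probability at most $g_{D+1}$. Given also $\omega_t$, the mean of $\one\{N_t\le D\}/q_t(Q_t)$ is at most the number of leaves of depth at most $D$. By Lemma~\ref{lem:count}, this number has expectation at most $4G$. Taking $s=\sqrt2R$ gives
\[
\E\Gamma_T\le1+Tg_{D+1}+s+\frac{2R^2}s=1+Tg_{D+1}+2\sqrt2R .
\]
Substitute into \eqref{eq:reg}. The claim follows because $2+\frac{11}2\sqrt T\le7.5R/\sqrt8$ and $4\sqrt2+7.5/\sqrt8<9$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Under either form of the requirement $V_T=0$, and the algorithm of Theorem~\ref{thm:upper} satisfies both forms. If $d\le2+\log_MT$, then $K^d\le M^2T$, so $K^d/\xi^2=O(T^3\log^2T)$. Theorem~\ref{thm:lower} therefore applies with $L=T^4$ to all such $d$ once $T$ is large.

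\paragraph{General profiles.}
Let $D$ be the largest $d$ with $Tg_d\ge M^{d-1}$, so that $1\le D\le1+\log_MT$. In the definition of $\Phi_T$, the term of index $d$ equals $\sqrt{Tg_dM^{d-1}}$ for $d\le D$ and $Tg_d$ for $d>D$. The maximum is thus attained at some $d\le D+1$, and Theorem~\ref{thm:lower}(a) gives the lower bound when $\Phi_T>0$. When $\Phi_T=0$ it follows from \eqref{eq:reduction} with $d=2$ and $\Delta=0$, whose derivation does not use $g_d>0$.

For the upper bound, the same description of the terms gives
\[
Tg_{D+1}\le\Phi_T,\qquad T\sum_{d\le D}g_dM^d\le M(T+D\Phi_T^2).
\]
Apply Theorem~\ref{thm:upper}, noting that $D$ and $\log|\Theta_L|$ are both $O(\log T)$.

\paragraph{Parts (a) and (b).}
In (a), $\Phi_T=\min\{T,\sqrt{TM^{N_{\max}-1}}\}\ge\sqrt T$. In (b), the term of index $k+1$ is $\min\{T\gamma^k,\sqrt{T(\gamma M)^k}\}$. If $\gamma M\le1$, every term is at most $\sqrt T$, and the term with $k=1$ has this order. If $\gamma M>1$, the first argument decreases in $k$ and the second increases. They cross at $k=\log T/\log(M/\gamma)$, where both equal $T^{\log M/\log(M/\gamma)}$. Rounding $k$ loses only a constant factor.

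\paragraph{Part (c).}
By Markov's inequality, the class is contained in $\mathfrak E(g)$ with $g_d=\min\{1,\bar N/d\}$. Theorem~\ref{thm:upper} with $D=\lfloor\frac12\log_MT\rfloor$ gives regret $O(T/\log T+T^{3/4}\sqrt{\log T})$.

Conversely, let $d=1+\lceil\log_MT\rceil$. For large $T$, take the profile of the length that equals $d$ with probability $(\bar N-1)/(d-1)$ and equals $1$ otherwise. This length has mean $\bar N$. Since $M^{d-1}\ge T$, the minimum in Theorem~\ref{thm:lower}(a) equals $T(\bar N-1)/(d-1)=\Omega(T/\log T)$. \qed

\end{document}
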